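# Error-Feedback Windup: The Limits of LASER with Several Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

LASER (Makkuva et al., 2024) sends low-rank gradient factors over a noisy channel and stores the remainder in an error-feedback memory. Its guarantee is proved for one client, and linearity of the compressor suggests that more clients are harmless. We show that they are not. We consider $k\ge2$ clients that share a projection computed without noise from their average, and whose gradients differ by $\zeta$. With SVD or PowerSGD projections, the worst-case error on smooth convex problems has a floor of order $\zeta\sqrt{\lambda/k}$, capped by the initial error. Here $\lambda$ is the channel influence factor. The floor holds for every large horizon and every nonincreasing stepsize schedule, and we prove a matching upper bound. This statement assumes power $P\ge rm$ for rank-$r$ compression of $m\times n$ gradients, and allows gradient noise that scales with the gradient. On one fixed two-client instance, the expected error tends to infinity for every constant stepsize up to $1/L$, at every finite power. Random extra rows and damping restore convergence. However, on the heterogeneity term, no protocol that applies a common linear map and has no noiseless side channel improves the order of the worst-case bound for uncompressed transmission.

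## 1. Introduction

Wireless distributed optimization uses the channel itself to add the clients' messages. Under a power constraint, the server receives their average together with noise proportional to the *largest* message. LASER (Makkuva et al., 2024) reduces this noise by sending rank-$r$ factors. For $m\times n$ gradients and power $P\ge rm$, the relative noise variance falls from $\lambda_Z=mn/P$, the value for uncompressed Z-SGD, to $\lambda=O(rn/P)$.

The analysis of LASER has two restrictions: (i) $\lambda$ must be small compared with the compression quality $\delta$, and (ii) there is a single client. An extension to homogeneous clients is stated without proof, on the grounds that compression is linear. On a noiseless channel linearity gives even more. The iterates depend only on the average gradient, so heterogeneity has no effect (Vogels et al., 2019; Stich, 2020). This prompts the question:

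*How much of this immunity survives when the channel is noisy?*

We answer it for smooth convex objectives. Our contributions are as follows.

- We prove an error floor for LASER with SVD or PowerSGD projections and any positive heterogeneity (Theorem 1). In the hard instances, compression of the average is lossless. The theorem also shows that the stated extension to homogeneous clients fails under second-moment assumptions on the noise.
- We give a fixed two-client instance on which LASER, started at a minimizer, has expected error growing at least as $\sqrt T$ (Theorem 2).
- We prove an upper bound for projection compressors that needs no relation between $\lambda$ and $\delta$ (Theorem 3). For $P\ge rm$ it matches Theorem 1, up to constants and an $O(1/T)$ term.
- We remove the floor by a small modification (Corollary 1). Its heterogeneity term has the same order as that of Z-SGD. Protocols with a common linear map and no noiseless side channel cannot improve that order (Theorem 4).

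**Table 1.** The leading error term is $D\sqrt{V/T}$, where $D$ is the initial distance and $\sigma^2$ the gradient variance. Constants are omitted and $P\ge rm$.

| Method | $kV$ | Status |
|---|---|---|
| Z-SGD | $(1+\lambda_Z)\sigma^2+\lambda_Z\zeta^2$ | upper bound |
| LASER | $(1+\lambda)\sigma^2+\lambda T\zeta^2$ | upper and lower bound |
| LASER with random rows and damping | $\sigma^2+\lambda_Z\zeta^2$ | upper bound |

**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $s_+=\max(s,0)$. A bar denotes the average over clients. The letter $c$ denotes a positive universal constant. Throughout, $2r\le m\le n$.

## 2. Background

**Distributed optimization.** The goal is to minimize $f=\frac1k\sum_i f_i$ over $\mathbb R^{m\times n}$. At step $t$, client $i$ computes $g_{i,t}=\nabla f_i(\theta_t)+\xi_{i,t}$. As in Makkuva et al. (2024), the output $\theta_{\rm out}$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

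**Communication model.** We use the channel of that paper. When the clients send matrices $A_1,\dots,A_k$ with power $P$, the server obtains

$$\bar A+\frac{\max_i\|A_i\|}{k\sqrt P}\,Z,\tag{1}$$

where $Z$ has fresh independent standard Gaussian entries. Z-SGD applies (1) directly to the gradients.

**Shared projections.** The LASER server multiplies two averaged factors. For this to equal the average of the clients' products, we take one factor to be common to all clients. This is how PowerSGD is linear, and it is our reading of LASER with several clients. As in the original analysis, the compressor is computed without noise and each client stores its own compression error.

## 3. Windup of the error memory

Suppose two clients have gradients $g+h$ and $g-h$. The compressor sees only $g$. If its projection misses $h$ for $\tau$ steps, the two memories grow to $\pm\gamma\tau h$, while their average stays zero.

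When the projection finally meets $h$, both clients send a message of size about $\gamma\tau\|h\|$. The large parts cancel in the air. However, they set the noise level in (1), so the model receives noise of variance about $\lambda\gamma^2\tau^2\|h\|^2$.

The delay $\tau$ can be of order $T$. A smaller stepsize does not help, because progress requires $\gamma T$ to stay bounded away from zero. We call this effect *windup*, after its analogue in control (Åström and Rundqwist, 1989).

### 3.1 Algorithm

We include a damping parameter $\eta\in(0,1]$ for later use. LASER is the case $\eta=1$.

**Algorithm 1.** Start with $e_{i,0}=0$. At each step $t$:

1. Client $i$ forms $M_{i,t}=e_{i,t}+\gamma_tg_{i,t}$.
2. A common $U_t\in\mathbb R^{m\times r}$ with orthonormal columns is chosen. Put $\Pi_t=U_tU_t^\top$.
3. Client $i$ sets $Q_{i,t}=\eta M_{i,t}^\top U_t$, $\;x_{i,t}=U_tQ_{i,t}^\top$ and $e_{i,t+1}=M_{i,t}-x_{i,t}$.
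4. The factors $U_t$ and $Q_{i,t}$ pass through (1) with powers $\alpha$ and $\beta$, giving $Y_p$ and $Y_q$.
5. The server sets $\theta_{t+1}=\theta_t-Y_pY_q^\top$.

Each factor is normalized as a whole. For $r=1$ this is the same as LASER's columnwise normalization. We also allow $\alpha=\infty$, meaning that the server already knows $U_t$.

**Channel noise.** Put

$$\rho_t=\max_i\|x_{i,t}\|,\qquad a=\frac{\sqrt r}{k\sqrt\alpha},\qquad b_t=\frac{\rho_t}{k\sqrt\beta}.$$

Then $\theta_{t+1}=\theta_t-\bar x_t-w_t$, where

$$w_t=aZ\bar Q_t^\top+b_tU_tZ'^\top+ab_tZZ'^\top.$$

Given everything before the transmission, the three terms are centred and uncorrelated. Under this conditioning,

$$\mathbb E w_t=0,\qquad \mathbb E\|w_t\|^2\le\frac{\lambda\rho_t^2}{k^2},\qquad \lambda:=\frac{rm}\alpha+\frac{rn}\beta+\frac{r^2mn}{\alpha\beta},\tag{2}$$

and

$$\mathbb E[w_t\mid Z']=b_tU_tZ'^\top.\tag{3}$$

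Our lower bounds use only $\lambda_0:=rn/\beta$. For the standard split $\alpha=\beta=P/2$ with $P\ge rm$, we have $\lambda_0\le\lambda\le4\lambda_0$. The abstract and Table 1 refer to this split.

### 3.2 Theoretical results

**Definition 1 (Exact rule).** A rule for choosing $U_t$ is *exact* if $U_t$ spans the column space of $\bar M_t$ whenever $\bar M_t$ has rank $r$.

Truncated SVD is exact. PowerSGD takes $U_t$ to be an orthonormal basis for the columns of $\bar M_t\bar M_{t-1}^\top U_{t-1}$, with a Gaussian warm start at $t=0$. We check that it is almost surely exact on all our instances. Hence Theorems 1 and 2 cover it too.

**Assumption 1.** $f$ is convex and has a minimizer $\theta_\star$ with $\|\theta_0-\theta_\star\|\le D$.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz and $f_\star=\inf f$ is finite.

**Assumption 3.** Given the past, the $\xi_{i,t}$ are independent and centred, with $\mathbb E\|\xi_{i,t}\|^2\le B\|\nabla f(\theta_t)\|^2+\sigma^2$.

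**Assumption 4.** $\mathbb E\|\Pi_t\bar M_t\|^2\ge\delta\,\mathbb E\|\bar M_t\|^2$ for all $t$, where $0<\delta\le1$.

**Assumption 5.** $\frac1k\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\zeta^2$ for all $\theta$.

Assumptions 1–4 correspond to those of Makkuva et al. (2024). Their setting has $\zeta=0$.

**Theorem 1 (Error floor).** *Fix $L,D>0$ and $\sigma,\zeta\ge0$. Let $k\ge2$, $T\ge2$ and $BT\ge k^2$. Run LASER with an exact rule and any fixed positive nonincreasing stepsizes. There is a quadratic instance satisfying Assumptions 1–5, with $\delta=1$, on which*

$$\mathbb Ef(\theta_t)-f_\star\ \ge\ c\min\left\{LD^2,\ D\sqrt{\frac{(1+\lambda_0)\sigma^2}{kT}+\frac{\lambda_0\zeta^2}{k}}\right\}$$

*for every $T/2\le t\le T$. The same bound holds for $\theta_{\rm out}$. If $\zeta=0$, the conditions $k\ge2$ and $BT\ge k^2$ are not needed.*

The instance in Theorem 1 depends on the horizon and on the stepsizes. The next one depends on neither.

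**Theorem 2 (Divergence).** *Let $k=2$, $r=1$ and $\sigma,\zeta>0$. There is one instance satisfying Assumptions 1–5, with $L=\delta=1$ and $B=D=0$, such that LASER with any exact rule obeys*

$$\mathbb Ef(\theta_{\rm out})-f_\star=\tfrac12\mathbb E\|\nabla f(\theta_{\rm out})\|^2\ \ge\ c\,\frac{\zeta^2}{\beta}\,\gamma\sqrt T$$

*for all $T\ge4$ and all constant stepsizes $1/T\le\gamma\le1$.*

Thus the error tends to infinity for fixed $\gamma$. It stays bounded away from zero under the usual tuning $\gamma\propto T^{-1/2}$.

The upper bound depends on how long a direction can be left out of the projection.

**Definition 2 (Coverage and windup factor).** A rule has *coverage* $\omega\ge0$ if $\mathbb E\Pi_t\succeq\omega I$, conditionally on the past and on the current gradients. Its *windup factor* is $W=\min\{\eta T,1/\omega\}$. Every rule has coverage $0$.

**Theorem 3 (Convergence at any power).** *Suppose Assumptions 2–5 hold. Define*

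$$V=\frac{(1+\eta\lambda)\sigma^2+\lambda W\zeta^2}{k},\qquad \Lambda=\frac1{\eta\delta}+\frac{\lambda}{k^2\delta}+\frac{(1+\eta\lambda)B}{k}.$$

*Run Algorithm 1 with a constant stepsize $\gamma\le1/(16L\Lambda)$. Then:*

*(i) Under Assumption 1, $\mathbb Ef(\theta_{\rm out})-f_\star\le D^2/(\gamma T)+8\gamma V$. For $D>0$, a suitable $\gamma$ gives*

$$\mathbb Ef(\theta_{\rm out})-f_\star\le\frac{16L\Lambda D^2}{T}+6D\sqrt{\frac VT}.$$

*(ii) Without convexity,*

$$\mathbb E\|\nabla f(\theta_{\rm out})\|^2\le\frac{2(f(\theta_0)-f_\star)}{\gamma T}+6L\gamma V.$$

*(iii) Z-SGD obeys both bounds with $\eta=\delta=W=1$ and $\lambda=\lambda_Z$.*

**Tightness.** For LASER, take $\eta=1$ and $W=T$. With the standard split and $P\ge rm$, Theorems 1 and 3(i) agree up to constants and the $O(1/T)$ term. The other branch, $LD^2$, is matched by letting $\gamma\to0$. The worst-case floor therefore has order

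$$\min\{LD^2,\ D\zeta\sqrt{\lambda/k}\}.$$

**LASER vs. Z-SGD.** On the instance of Theorem 2, for small $\gamma$, Theorem 3 bounds the error of Z-SGD by $O(\gamma)$ uniformly in $T$. It does the same for LASER if $\zeta=0$ or if the channel is noiseless. So heterogeneity and channel noise are each harmless alone, while any positive amounts of both cause divergence.

**Homogeneous clients.** Makkuva et al. (2024) state that both $\sigma^2$ and $\lambda$ shrink by a factor $k$. This would give $V=(1+\lambda/k)\sigma^2/k$. Theorems 1 and 3 show that the correct order is $(1+\lambda)\sigma^2/k$. This example uses rare large gradients, which Assumption 3 permits, and does not involve windup. It does not contradict their single-client theorem.

*Proof (Sketch).* In the lower bounds the average gradient always has rank exactly $r$, so LASER equals SGD plus channel noise. In Theorem 1, a sample of probability $1/T$ turns the projection towards the accumulated disagreement. In Theorem 2, this happens when a random walk first crosses zero, and that time is heavy-tailed.

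For Theorem 3, orthogonality makes the transmitted energy telescope (Lemma 1). Centred noise enters this energy with gain $O(\eta)$, and persistent disagreement with gain $O(W)$. Full proofs are in the appendix. ∎

## 4. Removing the floor

### 4.1 Random rows and damping

At each step, choose $r$ standard basis vectors of $\mathbb R^m$ uniformly at random. Enlarge the range of $U_t$ to a $2r$-dimensional space that contains them. This preserves any contraction guarantee that the original compressor has on all inputs, and it gives coverage $\omega=r/m$.

With the standard split and $P\ge rm$, equation (2) at rank $2r$ gives $\lambda\le24rn/P$. Hence $\lambda W\le24\lambda_Z$, and Theorem 3 yields the following.

**Corollary 1.** *For this rule, with $P\ge rm$ and $\eta=\min\{1,1/\lambda\}$, Theorem 3 holds with*

$$V\le\frac{2\sigma^2+24\lambda_Z\zeta^2}{k},\qquad\Lambda\le\frac{2\max\{1,\lambda\}}{\delta}+\frac{2B}{k}.$$

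For homogeneous clients the leading term is now that of noiseless SGD, up to a universal constant, however large $\lambda$ is. For heterogeneous clients convergence is restored, but the gain of order $m/r$ over Z-SGD is absent from the $\zeta$ term.

### 4.2 A limit for linear protocols

In a *linear protocol*, the server uses past channel outputs and shared randomness to choose a query $\theta_t$, a linear map $\mathcal L_t$ and an offset $o_t$. Client $i$ transmits

$$x_{i,t}=\mathcal L_t(g_{i,0},\dots,g_{i,t})+o_t.$$

The server observes only $\sum_ix_{i,t}+Z_t$, in any finite dimension. After $T$ rounds it outputs an arbitrary estimate $\hat\theta$. This model allows error feedback, momentum and projections learned from channel outputs.

**Theorem 4.** *Let $k\ge2$. Consider exact gradients of*

$$f_i(\theta)=\tfrac\mu2\|\theta-\theta_\star\|^2+\langle h_i,\theta\rangle,\qquad 0<\mu\le L,\qquad\textstyle\sum_ih_i=0,$$

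*subject to Assumptions 1 and 5. Suppose a linear protocol satisfies $\sum_{t<T}\mathbb E\|x_{i,t}\|^2\le PT$ for every client on every such instance. Then on one of these instances,*

$$\mathbb Ef(\hat\theta)-f_\star\ge\frac1{24}\min\left\{LD^2,\ D\sqrt{\frac{\lambda_Z\zeta^2}{kT}}\right\}.$$

This has the order of the heterogeneity term in Corollary 1, but the two models differ. Algorithm 1 obtains the projection and the message norms without noise. Theorem 4 allows no such side channel, since exact real numbers could carry the answer.

**Related work.** **(i) Error feedback over noiseless links.** Our upper bound uses the virtual iterates of Stich and Karimireddy (2020). The closest positive results are those of Vogels et al. (2019) and Stich (2020), where linear compression makes heterogeneity irrelevant. Berg Thomsen et al. (2026) give a tight theory of error feedback, including heterogeneous counterexamples for contractive compressors. Xie et al. (2025) show that PowerSGD can fail by selecting a poor subspace. In our examples the subspace is perfect, and the noiseless algorithm is exactly SGD. Li and Li (2023) identify a slowdown from stale memories under partial participation, whereas our clients always participate.

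**(ii) Noisy channels.** Besides LASER, Guo et al. (2024) propose over-the-air low-rank factorization. Jha et al. (2021) prove lower bounds for analog codes that encode each gradient separately. Theorem 4 is in that spirit, with heterogeneity making the bound survive client memory. Its proof follows the Fisher-information method of Barnes et al. (2020).

**(iii) Damping.** Filtering or attenuating the error signal appears in Chen et al. (2020) and Gao et al. (2024). We use this idea to reduce transmitted energy.

## 5. Conclusion

A shared projection controls the average error memory, but the channel noise is set by the largest individual message. With heterogeneous clients this mismatch gives LASER an error floor, whose order we determined for smooth convex problems. Theorems 1 and 2 concern projections computed without noise, and their objectives are not strongly convex. The exact rate remains open when the projection comes from a noisy power iteration, which may itself provide some coverage.

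## Appendix

**Organization.** Appendix A states three lemmas. Appendices B–E prove Theorems 1–4. Appendix F proves Lemma 1.

## A. Technical lemmas

**Lemma 1 (Transmitted energy).** *Let $z_0=0$ and*

$$M_t=z_t+\gamma(d_t+\chi_t),\qquad z_{t+1}=(I-\eta\Pi_t)M_t,$$

*where each $\Pi_t$ is an orthogonal projection, possibly depending on $M_t$. Suppose $z_t$ and $d_t$ are determined by the past, and $\chi_t$ is conditionally centred. Let $A=\sum_{t<T}\mathbb E\|d_t\|^2$ and $C=\sum_{t<T}\mathbb E\|\chi_t\|^2$ be finite. Suppose $\mathbb E\|\Pi_tM_t\|^2\ge\kappa\,\mathbb E\|M_t\|^2$ for some $\kappa\ge0$, and put $\tau=\min\{T,1/(\eta\kappa)\}$. Then*

$$\sum_{t<T}\mathbb E\|\eta\Pi_tM_t\|^2\le\eta\gamma^2(4\tau A+2C),\qquad\sum_{t<T}\mathbb E\|z_t\|^2\le\tau\gamma^2(4\tau A+2C).$$

**Lemma 2 (Sparre Andersen; Feller, 1971, XII.7).** *Consider a random walk started at $0$ whose i.i.d. steps have a symmetric continuous law. Let $N$ be the first time it is positive. Then $\Pr(N>j)=\binom{2j}{j}4^{-j}$.*

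It follows that $\Pr(N=j)=\Pr(N>j-1)/(2j)\ge\frac14j^{-3/2}$ for $j\ge1$.

**Lemma 3 (van Trees; Gill and Levit, 1995).** *Let the $d$ coordinates of $\vartheta$ be independent, each with density $\ell^{-1}\cos^2(\pi x/2\ell)$ on $[-\ell,\ell]$. In a regular model with Fisher information $J(\vartheta)$, every estimator satisfies*

$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}J(\vartheta)+d\pi^2/\ell^2}.$$

## B. Proof of Theorem 1

Let $E_1,E_2\in\mathbb R^{m\times r}$ consist of the first $r$ and the next $r$ standard basis vectors. Set

$$\Gamma=\sum_{t<T}\gamma_t,\qquad\mu=\min\Big\{L,\frac1{2\Gamma}\Big\},\qquad X=E_1^\top\theta,\qquad f(\theta)=\frac\mu2\|X\|^2.$$

Take $\theta_\star=0$ and $\theta_0=E_1X_0$, where $X_0$ has rank $r$ and norm $D$. Choose $R\in\mathbb R^{r\times n}$ of norm one, with rows orthogonal to those of $X_0$. We use two instances.

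**Instance I.** Put $H=\zeta\sqrt{k/2}\,E_2R$. Let $f_1=f+\langle H,\cdot\rangle$, $f_2=f-\langle H,\cdot\rangle$, and $f_i=f$ for $i>2$. Only client 1 has gradient noise:

$$\xi_{1,t}=k\mu\epsilon_tE_2X_t.$$

The $\epsilon_t$ are independent, equal to $\pm1$ with probability $1/(2T)$ each, and zero otherwise. The conditional variance is $(k^2/T)\|\nabla f\|^2\le B\|\nabla f\|^2$. Assumption 5 holds with equality.

**Instance II.** Let $f_i=f$ and $\xi_{i,t}=\sigma\sqrt k\,\epsilon_{i,t}E_1R$ for all $i$. The $\epsilon_{i,t}$ are independent, equal to $\pm1$ with probability $1/(2k)$ each, and zero otherwise. The variance is $\sigma^2$.

**Compression is lossless.** In both instances,

$$\bar g_t=(E_1+\epsilon_tE_2)(\mu X_t+\nu_tR).$$

Here $\nu_t=0$ in Instance I. In Instance II, $\epsilon_t=0$ and $\nu_t$ takes finitely many values.

We show by induction that, almost surely, $\bar e_t=0$ and $\mu X_t+\nu_tR$ has rank $r$. This holds at $t=0$ by the choice of $R$.

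If it holds at $t$, an exact rule selects the range of $E_1+\epsilon_tE_2$. Therefore $\bar e_{t+1}=0$ and $b_t>0$. Moreover, $E_1^\top U_t$ is invertible and

$$\|E_1^\top U_t\|^2\ge r/2.\tag{4}$$

Hence $E_1^\top Y_p$ is almost surely invertible. Given everything except $Z'$, the matrix $X_{t+1}=X_t-E_1^\top Y_pY_q^\top$ then has a density. This completes the induction.

PowerSGD's warm start $\bar M_t^\top U_t$ has rank $r$ and is fixed before $Z'$ is drawn. By the same density argument, its product with $\bar M_{t+1}$ has rank $r$ almost surely. The Gaussian warm start handles $t=0$. Thus PowerSGD is exact along the run.

**Noise persists.** We now have

$$X_{t+1}=(1-\gamma_t\mu)X_t-\gamma_tE_1^\top\bar\xi_t-E_1^\top w_t.$$

So $\mathbb E\|X_{t+1}\|^2=(1-\gamma_t\mu)^2\,\mathbb E\|X_t\|^2+v_t$. By (3), (4) and Jensen's inequality,

$$v_t\ge\gamma_t^2\,\mathbb E\|E_1^\top\bar\xi_t\|^2+\frac{\lambda_0}{2k^2}\,\mathbb E\rho_t^2.\tag{5}$$

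Since $\mu\Gamma\le1/2$, every product of distinct factors $1-\gamma_s\mu$ is at least $1/2$. Put $h=\lceil T/2\rceil$. For $h\le t\le T$,

$$\mathbb Ef(\theta_t)\ge\frac\mu8\Big(D^2+\sum_{s<h}v_s\Big).\tag{6}$$

Because the stepsizes are nonincreasing, $\Gamma_s:=\sum_{j\le s}\gamma_j\ge(s+1)\Gamma/T$.

**Noise in Instance I.** Let $N$ be the first time with $\epsilon_N\ne0$. Before that time $\Pi_t=E_1E_1^\top$, which annihilates $H$. Thus $M_{2,N}=\gamma_N\mu E_1X_N-\Gamma_NH$, and

$$\|x_{2,N}\|^2=\tfrac12\Big\|\gamma_N\mu X_N-\epsilon_N\Gamma_N\zeta\sqrt{k/2}\,R\Big\|^2.$$

Averaging over the sign $\epsilon_N$ gives $\mathbb E[\rho_s^2\mid N=s]\ge k\zeta^2\Gamma_s^2/4$. For $s<h$ we have $\Pr(N=s)=T^{-1}(1-1/T)^s\ge1/(2T)$. By (5),

$$\sum_{s<h}v_s\ge\frac{\lambda_0\zeta^2\Gamma^2}{16kT^3}\sum_{s<h}(s+1)^2\ge\frac{\lambda_0\zeta^2\Gamma^2}{384k}.$$

**Noise in Instance II.** Here all memories vanish and $x_{i,t}=\gamma_tg_{i,t}$. With probability at least $1/2$, some $\epsilon_{i,t}$ is nonzero. Averaging over the sign of the first such client gives $\mathbb E\rho_t^2\ge\gamma_t^2k\sigma^2/2$. Also $\sum_{s<h}\gamma_s^2\ge\Gamma_{h-1}^2/h\ge\Gamma^2/(2T)$. By (5),

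$$\sum_{s<h}v_s\ge\frac{(1+\lambda_0)\sigma^2\Gamma^2}{8kT}.$$

**Conclusion.** Let $K=(1+\lambda_0)\sigma^2/(kT)+\lambda_0\zeta^2/k$. One of the two instances has $\sum_{s<h}v_s\ge\Gamma^2K/768$. When $\zeta=0$, Instance II does.

If $\mu=L$, the right side of (6) is at least $LD^2/8$. Otherwise it is at least

$$\frac1{16\Gamma}\Big(D^2+\frac{\Gamma^2K}{768}\Big)\ge\frac{D\sqrt K}{222}.$$

Finally, the index of $\theta_{\rm out}$ is at least $h$ with probability at least $1/3$. ∎

## C. Proof of Theorem 2

Let $\mathsf e_j$ denote standard basis vectors. Put $u=(\mathsf e_1+\mathsf e_2)/\sqrt2\in\mathbb R^m$ and $s(\theta)=u^\top\theta\,\mathsf e_1$. Define

$$f=\tfrac12s_+^2,\qquad f_1=f+\zeta\theta_{21},\qquad f_2=f-\zeta\theta_{21},\qquad\theta_0=0.$$

Then $f$ is convex and $1$-smooth, $\theta_0$ is a minimizer, and $\|\nabla f\|^2=2f$. Write $s_t=s(\theta_t)$. Client 2 has exact gradients. Client 1 has noise

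$$\xi_{1,t}=\sigma\epsilon_t\,\mathsf e_1\mathsf e_1^\top\,\mathbf 1\{s_t\le0\},$$

with independent uniform signs $\epsilon_t$.

The average gradient is always nonzero and supported on the first column. Every exact rule therefore keeps $\bar e_t=0$. So does PowerSGD, whose warm start always has a nonzero first entry.

It follows that the conditional mean of $s_{t+1}$ is $s_t-\gamma(s_t)_+$. By Jensen's inequality,

$$\mathbb E\big[(s_{t+1})_+^2\mid\text{past}\big]\ge(1-\gamma)^2(s_t)_+^2.\tag{7}$$

**The waiting time.** Let $N$ be the first time with $s_N>0$. For $t<N$ we have $U_t=\pm\mathsf e_1$ and $\rho_t=\gamma\sigma$. Changing the signs of both factors does not change the law of the update. So until time $N$, the increments of $s_t$ are i.i.d. with the law of

$$-\Big(\frac1{\sqrt2}+az\Big)\,\frac{\gamma\sigma}{2}\Big(\epsilon+\frac{z'}{\sqrt\beta}\Big),$$

where $z,z'$ are independent standard normal variables. This law is symmetric and continuous, so Lemma 2 applies to $N$.

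**The release.** The terms $\pm\zeta\mathsf e_2\mathsf e_1^\top$ are not transmitted before time $N$. At that time $U_N=\pm u$, and the two clients hold

$$\gamma s_N\,u\mathsf e_1^\top\pm\gamma\zeta(N+1)\,\mathsf e_2\mathsf e_1^\top.$$

Hence $\rho_N\ge\gamma\zeta N/\sqrt2$. Also $s_{N+1}\ge-u^\top w_N\mathsf e_1$, because $\gamma\le1$. By (3) and Jensen's inequality,

$$\mathbb E\big[(s_{N+1})_+^2\mid N\big]\ge\tfrac12\mathbb E[b_N^2\mid N]\ge\frac{\gamma^2\zeta^2N^2}{16\beta}.$$

**Summation.** If $j<T/2$, $i<T/4$ and $T\ge4$, then $j+1+i\le T-1$. Combining the last bound with (7) and Lemma 2 gives

$$\sum_{t<T}\mathbb Ef(\theta_t)\ge\frac{\gamma^2\zeta^2}{128\beta}\sum_{1\le j<T/2}\sqrt j\sum_{0\le i<T/4}(1-\gamma)^{2i}.$$

The first sum on the right is at least $cT^{3/2}$. Since $\gamma\ge1/T$, the second includes all $i<1/(4\gamma)$. Each such term is at least $1/2$, so that sum is at least $1/(8\gamma)$. Dividing by $T$ proves the claim. ∎

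## D. Proof of Theorem 3

All second moments below are finite, by induction on $t$. Write

$$\nabla_t=\nabla f(\theta_t),\qquad G=\sum_{t<T}\mathbb E\|\nabla_t\|^2,\qquad\Sigma=BG+T\sigma^2,\qquad\tau_0=\frac1{\eta\delta}.$$

**The average.** Apply Lemma 1 with $z_t=\bar e_t$, $d_t=\nabla_t$, $\chi_t=\bar\xi_t$ and $\kappa=\delta$. This gives

$$\sum_t\mathbb E\|\bar x_t\|^2\le\gamma^2\Big(\frac{4G}\delta+\frac{2\eta\Sigma}k\Big),\qquad\sum_t\mathbb E\|\bar e_t\|^2\le\gamma^2\Big(4\tau_0^2G+\frac{2\tau_0\Sigma}k\Big).$$

By Cauchy–Schwarz, the second bound implies

$$\sum_t\mathbb E\big[\|\nabla_t\|\,\|\bar e_t\|\big]\le\gamma\Big(2\tau_0G+\frac\Sigma{2k}\Big).\tag{8}$$

**The disagreement.** Apply Lemma 1 with $z_t=e_{i,t}-\bar e_t$, $d_t=\nabla f_i(\theta_t)-\nabla_t$, $\chi_t=\xi_{i,t}-\bar\xi_t$ and $\kappa=\omega$. Here $\eta\tau=W$. Summing over clients,

$$\sum_{i,t}\mathbb E\|x_{i,t}-\bar x_t\|^2\le k\gamma^2(4WT\zeta^2+2\eta\Sigma).$$

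Since $\rho_t^2\le2\|\bar x_t\|^2+2\sum_i\|x_{i,t}-\bar x_t\|^2$, equation (2) gives

$$\sum_t\mathbb E\|w_t\|^2\le8\lambda\gamma^2\Big(\frac{G}{k^2\delta}+\frac{\eta\Sigma+WT\zeta^2}{k}\Big).\tag{9}$$

Also $\sum_t\mathbb E\|\bar g_t\|^2\le G+\Sigma/k$. Together with (8) and (9), this yields

$$\mathcal R:=\sum_t\mathbb E\Big[2\gamma\|\nabla_t\|\|\bar e_t\|+\gamma^2\|\bar g_t\|^2+\|w_t\|^2\Big]\le8\gamma^2(\Lambda G+TV).\tag{10}$$

The virtual iterates $\tilde\theta_t=\theta_t-\bar e_t$ satisfy $\tilde\theta_{t+1}=\tilde\theta_t-\gamma\bar g_t-w_t$.

**(i) Convex $f$.** Put $F=\sum_{t<T}\mathbb E[f(\theta_t)-f_\star]$. Convexity gives

$$\langle\nabla_t,\tilde\theta_t-\theta_\star\rangle\ge f(\theta_t)-f_\star-\|\nabla_t\|\|\bar e_t\|.$$

Expanding $\mathbb E\|\tilde\theta_{t+1}-\theta_\star\|^2$ and telescoping, we obtain $2\gamma F\le D^2+\mathcal R$.

Smoothness gives $G\le2LF$, so $8\gamma^2\Lambda G\le\gamma F$. By (10), $\gamma F\le D^2+8\gamma^2TV$, which is the first claim. The second follows with $\gamma=\min\{1/(16L\Lambda),\,D/\sqrt{8VT}\}$.

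**(ii) General $f$.** Smoothness gives

$$\langle\nabla f(\tilde\theta_t),\nabla_t\rangle\ge\|\nabla_t\|^2-L\|\nabla_t\|\|\bar e_t\|.$$

Summing the descent inequality for $f(\tilde\theta_t)$ gives $\gamma G\le f(\theta_0)-f_\star+L\mathcal R/2$. By (10) and the stepsize condition,

$$\tfrac34\gamma G\le f(\theta_0)-f_\star+4L\gamma^2TV.$$

This implies the claim.

**(iii) Z-SGD.** The channel entered only through the mean and variance bounds in (2). Z-SGD satisfies them with $\Pi_t=I$ and $\lambda=\lambda_Z$. ∎

## E. Proof of Theorem 4

We may assume $\theta_0=0$ and $\zeta,D>0$. Put

$$d=mn,\qquad\nu^2=\frac{d\zeta^2}{kPT},\qquad\mu=\min\{L,\nu/D\}.$$

Let $h_1=-h_2=\zeta\sqrt{k/2}\,R$ and $h_i=0$ for $i>2$. Here $R$ is one of the $d$ standard basis matrices.

Define $\mathcal A_t(v)=\mathcal L_t(v,\dots,v)$. Up to a common term known to the server, client $i$ sends $\mathcal A_t(h_i-\mu\theta_\star)$. The server therefore effectively observes

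$$-k\mu\,\mathcal A_t\theta_\star+Z_t.$$

In particular, the law of the transcript does not depend on $R$.

We have $\|x_{1,t}\|^2+\|x_{2,t}\|^2\ge2\|\mathcal A_th_1\|^2$. Average the power constraint over the $d$ choices of $R$. For each $\theta_\star$ this gives

$$\frac{k\zeta^2}{2d}\sum_t\mathbb E\|\mathcal A_t\|_{\rm HS}^2\le PT,$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

The observations are conditionally Gaussian with means affine in $\theta_\star$. The chain rule for Fisher information gives

$$\operatorname{tr}J(\theta_\star)=k^2\mu^2\sum_t\mathbb E\|\mathcal A_t\|_{\rm HS}^2\le\frac{2d^2\mu^2}{\nu^2}\le\frac{2d^2}{D^2}.$$

Apply Lemma 3 with $\ell=D/\sqrt d$, so that $\|\theta_\star\|\le D$. We obtain $\mathbb E\|\hat\theta-\theta_\star\|^2\ge D^2/(2+\pi^2)$. Multiplying by $\mu/2$ gives an average error of at least $\mu D^2/24$, which is the stated bound. ∎

## F. Proof of Lemma 1

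Put

$$m_t=\mathbb E\|M_t\|^2,\qquad\mathcal M=\sum_{t<T}m_t,\qquad S=2\gamma\sqrt{\mathcal MA}+\gamma^2C.$$

Since $\chi_t$ is conditionally centred, $m_t=\mathbb E\|z_t+\gamma d_t\|^2+\gamma^2\mathbb E\|\chi_t\|^2$. Also $\|z+\gamma d\|^2-\|z\|^2\le2\gamma\|z+\gamma d\|\|d\|$. By Cauchy–Schwarz, for every $t<T$,

$$\sum_{s\le t}\big(m_s-\mathbb E\|z_s\|^2\big)\le S.\tag{11}$$

Orthogonality of $\Pi_s$ gives

$$\|z_{s+1}\|^2=\|M_s\|^2-\eta(2-\eta)\|\Pi_sM_s\|^2\le\|M_s\|^2-\eta\|\Pi_sM_s\|^2.\tag{12}$$

Substituting (12) into (11) shows that $m_t+\eta\sum_{s<t}\mathbb E\|\Pi_sM_s\|^2\le S$. Hence

$$m_t\le S\quad(t<T),\qquad\eta\sum_{s<T}\mathbb E\|\Pi_sM_s\|^2\le S.$$

The first inequality gives $\mathcal M\le TS$ and the second gives $\eta\kappa\mathcal M\le S$. Thus $\mathcal M\le\tau S$, and

$$S\le2\gamma\sqrt{\tau SA}+\gamma^2C\le\tfrac12S+2\gamma^2\tau A+\gamma^2C.$$

So $S\le\gamma^2(4\tau A+2C)$. The transmitted energy is at most $\eta S$. By (12), $\sum_{t<T}\mathbb E\|z_t\|^2\le\mathcal M\le\tau S$. ∎
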